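\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\f}[1]{\boldsymbol{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathsf{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Total Variation Lower Bounds\\ for Mixtures of Two Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davies, Mazumdar, Pal, and Rashtchian proved a dimension-free lower bound on the total variation distance between equally weighted mixtures of two Gaussians with a common covariance matrix and arbitrary means. We give a short proof of their theorem. It splits one sample into two conditionally independent copies, records a sign for each copy, and applies a quadratic identity. A few more lines determine the distance within a factor of $33$ on every instance, which answers their question about matching bounds.
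\end{abstract}

\section{Introduction}

Write $\N(\f\mu,\f\Sigma)$ for the Gaussian law on $\R^d$ whose mean is $\f\mu$ and whose covariance is the positive definite matrix $\f\Sigma$. A Gaussian mixture is a convex combination of such laws. We identify distributions with their densities and compare them in total variation (TV) distance,
\[
\tv{f-f'}\triangleq\sup_{\mathcal A}\big(f(\mathcal A)-f'(\mathcal A)\big)=\frac12\int|f-f'|,
\]
where $\mathcal A$ ranges over Borel sets. A lower bound on this distance in terms of the parameters converts a guarantee for density estimation into one for parameter recovery.

For single Gaussians, see Devroye, Mehrabian, and Reddad~\cite{DMR}. Davies, Mazumdar, Pal, and Rashtchian~\cite{DMPR} treated two equally weighted components with a common covariance. Their theorem must handle two difficulties: the contributions of the components can cancel to first order, and the means can be arbitrarily far apart. Their proof estimates the characteristic function, with different arguments for different orderings and scales of the means.

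We replace this analysis by one lemma, valid for all orderings and scales. From a single sample we simulate two tosses of a coin whose bias depends on the component that produced the sample. The TV distance then controls the first two moments of the bias. Because a bias is bounded even when the means are not, elementary algebra finishes the argument.

\subsection{Results}

Throughout, $f$ and $f'$ are distinct mixtures on $\R^d$ of the form
\[
f=\tfrac12\N(\f\mu_0,\f\Sigma)+\tfrac12\N(\f\mu_1,\f\Sigma),\qquad
f'=\tfrac12\N(\f\mu_0',\f\Sigma)+\tfrac12\N(\f\mu_1',\f\Sigma).
\]
If $d=1$, we drop the boldface and write $\sigma^2$ for $\f\Sigma$. The six differences between the means fall into three sets:
\[
S_1=\{\f\mu_1-\f\mu_0,\ \f\mu_1'-\f\mu_0'\},\quad
S_2=\{\f\mu_0'-\f\mu_0,\ \f\mu_1'-\f\mu_1\},\quad
S_3=\{\f\mu_0'-\f\mu_1,\ \f\mu_1'-\f\mu_0\}.
\]
The hypotheses in~\cite{DMPR} contain an unnamed constant, in conditions such as $\sigma=\Omega(\delta_1)$. We call it $K$ and allow any fixed $K>0$. The main theorem of that paper is as follows.

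\begin{thm}[Theorem 1 in \cite{DMPR}]\label{thm:main}
For $i=1,2,3$, let $\f v_i$ be a longest vector in $S_i$. Let $\lambda$ be the maximum of $\f u^T\f\Sigma\f u$ over unit vectors $\f u\in\operatorname{span}(\f v_1,\f v_2,\f v_3)$. If $\min(\|\f v_2\|,\|\f v_3\|)/2\le\|\f v_1\|\le K\sqrt\lambda$, then
\[
\tv{f-f'}=\Omega\Big(\min\Big(1,\frac{\|\f v_1\|\min(\|\f v_2\|,\|\f v_3\|)}{\lambda}\Big)\Big).
\]
In all other cases, $\tv{f-f'}=\Omega\big(\min\big(1,\min(\|\f v_2\|,\|\f v_3\|)/\sqrt\lambda\big)\big)$.
\end{thm}

We also recover its one-dimensional companion, which says more when the means interlace.

\begin{thm}[Theorem 2 in \cite{DMPR}]\label{thm:line}
Let $d=1$, with labels chosen so that $\mu_0$ is the smallest of the four means and $\mu_0'\le\mu_1'$. Put $\delta_1=\max(|\mu_1-\mu_0|,|\mu_1'-\mu_0'|)$ and $\delta_2=\max(|\mu_0'-\mu_0|,|\mu_1'-\mu_1|)$. If $[\mu_0',\mu_1']\subseteq[\mu_0,\mu_1]$ and $\delta_1\le K\sigma$, then
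\[
\tv{f-f'}=\Omega\big(\min(1,\delta_1\delta_2/\sigma^2)\big).
\]
In all other cases, $\tv{f-f'}=\Omega(\min(1,\delta_2/\sigma))$.
\end{thm}

For $K=1$, our proofs allow every hidden constant in these two theorems to be taken as $1/288$.

\subsection{Related Work}

The closest work is~\cite{DMPR}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. On the line, that proof distinguishes three regimes. It uses trigonometric inequalities when all the means are close, tail estimates when the mixtures are far apart, and frequencies tuned to the gap between the components in the remaining regime. It reaches higher dimensions through two projections, one found by the probabilistic method and one along an angle bisector. We borrow the reduction by projection and the bisector direction. We need neither the three analytic arguments nor the random direction.

Moment comparison is a standard route to inequalities of this kind. Wu and Yang~\cite{WY} bound Wasserstein distances between mixing measures by moment differences. Doss, Wu, Yang, and Zhou~\cite{DWYZ} characterize the Hellinger distance between finite location mixtures by moment tensors. Nguyen, Le, Rinaldo, and Ho~\cite{NLRH} obtain separation-dependent Hellinger lower bounds from polynomial test functions, and Jung and Gao~\cite{JG} compare the Hellinger and TV distances. These inequalities assume bounded means, whereas Theorem~\ref{thm:main} does not.

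Both ingredients of our main lemma are known. The first is splitting a Gaussian sample by adding and subtracting independent noise, called Gaussian cloning in~\cite{BBH} and data fission in~\cite{LDWR}. Do and Dao~\cite{DD} use it to learn Gaussian mixtures, with one copy selecting a region and the other used for estimation. The second is the method of moments for mixtures of coins, in which repeated tosses reveal moments of the bias; see, e.g.,~\cite{RSS}. For equal weights, passing from moments to parameters through symmetric polynomials is classical, and has been applied to Gaussian mixtures by Hundrieser, Manole, Litskevich, and Munk~\cite{HMLM} and by Aryan~\cite{Aryan}. Our Eq.~\eqref{eq:newton} is a form of the degree-two Newton identity. Our contribution is to combine these ingredients into a TV bound that is uniform in the means.

\subsection{Tightness of the bounds}\label{sec:tight}

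Davies et al.\ asked for matching upper and lower bounds on all instances. Our method provides them. Let $\Phi$ be the standard normal distribution function, and define
\[
\tau(s)\triangleq2\Phi(s/2)-1\quad(s\in\R),\qquad T(\f v)\triangleq\tau\big(\|\f\Sigma^{-1/2}\f v\|\big)\quad(\f v\in\R^d).
\]

\begin{thm}\label{thm:tight}
For any labeling of the components, $D/33\le\tv{f-f'}\le D$, where
\[
D=2\,T(\f\mu_0'-\f\mu_0)\,T(\f\mu_1'-\f\mu_0)+\tfrac12\,T(\f\mu_0+\f\mu_1-\f\mu_0'-\f\mu_1').
\]
\end{thm}

For example, take $\f\Sigma=\f I$, let $f$ have means $\pm\f u$, and let $f'$ have means $4\f u$ and $-2\f u$, with $\|\f u\|\le1$. This instance was left open in~\cite[Section 1.3]{DMPR}. Theorem~\ref{thm:main} gives $\Omega(\|\f u\|^2)$, and Theorem~\ref{thm:tight} shows that the distance is $\Theta(\|\f u\|)$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:line} do not use Theorem~\ref{thm:tight}.

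\subsection{Preliminaries}

Vector norms are Euclidean, and hidden constants depend only on $K$. The function $\tau$ is odd and increasing, with $|\tau|\le1$. It is concave on $[0,\infty)$ and $\tau(1)=0.38\ldots$, so
\begin{equation}\label{eq:tau}
\tau(s)\ge\tfrac13\min(1,s)\qquad\text{for }s\ge0.
\end{equation}
Suppose that $B\in[-1,1]$ is computed from a sample $X$ and independent auxiliary randomness. Integrating $\E[B\mid X=x]$ against $f-f'$ gives
\begin{equation}\label{eq:test}
\big|\E_{X\sim f}B-\E_{X\sim f'}B\big|\le2\tv{f-f'}.
\end{equation}

\paragraph{Organization.} Section~\ref{sec:overview} explains the idea. Section~\ref{sec:line} contains the main lemma and the proof of Theorem~\ref{thm:line}. Section~\ref{sec:high} derives Theorem~\ref{thm:main} from the same lemma. Appendix~\ref{app} proves Theorem~\ref{thm:tight}.

\section{Technical Overview}\label{sec:overview}

If two pairs of bounded numbers have nearly the same sum and nearly the same sum of squares, then they are the roots of nearly the same monic quadratic. Evaluate both quadratics at a member of the first pair. One value is zero, so the other is small. That value is, up to sign, the product of the distances from the chosen member to the two members of the second pair.

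We apply this observation to $\{g(\mu_0),g(\mu_1)\}$ and $\{g(\mu_0'),g(\mu_1')\}$, where $g$ is a shifted and rescaled copy of $\tau$. Splitting the sample exhibits both $g(\mu)$ and $g(\mu)^2$ as expectations of bounded statistics under $\N(\mu,\sigma^2)$, so Eq.~\eqref{eq:test} controls the two sums. This gives a lower bound by a product of two distances, which a single projection carries to $\R^d$. When both components move in the same direction there is no cancellation, and the first sum alone gives a linear bound.

\section{Lower Bound for One-Dimensional Mixtures}\label{sec:line}

\begin{lemma}\label{lem:coin}
Let $d=1$, with the means in any order, and put $g(\mu)=\tau\big(\sqrt2(\mu-\mu_0)/\sigma\big)$. Then
\begin{enumerate}
\item[(a)] $\tv{f-f'}\ge\frac18|g(\mu_0')\,g(\mu_1')|$;
\item[(b)] $\tv{f-f'}\ge\frac14g(\mu_0')$ whenever $\mu_1'\ge\mu_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
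Given a sample $X$, draw an independent $Z\sim\N(0,\sigma^2)$ and set $B_\pm=\operatorname{sign}(X\pm Z-\mu_0)$. If $X\sim\N(\mu,\sigma^2)$, then $X+Z$ and $X-Z$ are jointly Gaussian and uncorrelated. They are therefore independent, each with law $\N(\mu,2\sigma^2)$, and
\[
\E B_+=2\Phi\Big(\frac{\mu-\mu_0}{\sqrt2\,\sigma}\Big)-1=g(\mu),\qquad \E[B_+B_-]=g(\mu)^2.
\]
Write $\varepsilon=\tv{f-f'}$, $x=g(\mu_1)$, $y=g(\mu_0')$, and $z=g(\mu_1')$. Since $g(\mu_0)=0$, applying Eq.~\eqref{eq:test} to $B_+$ and to $B_+B_-$ yields
\[
|y+z-x|\le4\varepsilon,\qquad|y^2+z^2-x^2|\le4\varepsilon.
\]
As $x,y,z\in[-1,1]$, the identity
\begin{equation}\label{eq:newton}
2yz=(y+z-x)(y+z+x)-(y^2+z^2-x^2)
\end{equation}
gives $2|yz|\le12\varepsilon+4\varepsilon$, which is (a). If $\mu_1'\ge\mu_1$, then $z\ge x$, so $y\le y+z-x\le4\varepsilon$, which is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
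Suppose first that $\mu_0\le\mu_0'\le\mu_1'\le\mu_1$. After reflecting the line and relabeling if necessary, $\delta_2=\mu_0'-\mu_0\ge\mu_1-\mu_1'$. Then $\mu_1'-\mu_0\ge\mu_1-\mu_1'$, so $\mu_1'-\mu_0\ge\delta_1/2$. Lemma~\ref{lem:coin}(a) and Eq.~\eqref{eq:tau} give
\[
\tv{f-f'}\ge\frac1{72}\min\Big(1,\frac{\delta_2}{\sigma}\Big)\min\Big(1,\frac{\delta_1}{2\sigma}\Big).
\]
Since $\delta_2\le\delta_1$, this is $\Omega(\delta_1\delta_2/\sigma^2)$ if $\delta_1\le K\sigma$. It is $\Omega(\min(1,\delta_2/\sigma))$ if $\delta_1>K\sigma$.

In every other ordering, $\mu_0'\ge\mu_0$ and $\mu_1'\ge\mu_1$. Exchange the indices $0$ and $1$ if necessary so that $\delta_2=\mu_0'-\mu_0$. Then Lemma~\ref{lem:coin}(b) and Eq.~\eqref{eq:tau} give $\tv{f-f'}\ge\min(1,\delta_2/\sigma)/12$.
\end{proof}

\section{Lower Bound for \textit{d}-Dimensional Mixtures}\label{sec:high}

For a unit vector $\f u$, the projection $\f x\mapsto\ip{\f u}{\f x}$ sends $\N(\f\mu,\f\Sigma)$ to $\N(\ip{\f u}{\f\mu},\f u^T\f\Sigma\f u)$. It cannot increase the TV distance, since every event about the projection is an event about the sample. Hence Lemma~\ref{lem:coin}, applied to the projected mixtures, bounds $\tv{f-f'}$ from below.

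\begin{lemma}\label{lem:product}
Let $\f a\in S_2$ and $\f b\in S_3$. If $\lambda>0$ and $\f u^T\f\Sigma\f u\le\lambda$ for all unit vectors $\f u\in\operatorname{span}(\f a,\f b)$, then
\[
\tv{f-f'}\ge\frac18\,\tau\Big(\frac{\|\f a\|}{\sqrt\lambda}\Big)\,\tau\Big(\frac{\|\f b\|}{\sqrt\lambda}\Big).
\]
\end{lemma}

\begin{proof}
For each of the four choices of $(\f a,\f b)$, the two differences join one mean of one mixture to the two means of the other. After relabeling the mixtures and their components, they equal $\f\mu_0'-\f\mu_0$ and $\f\mu_1'-\f\mu_0$ up to sign. We may assume both are nonzero. The lines they span meet at an angle of at most $\pi/2$. A unit vector $\f u\in\operatorname{span}(\f a,\f b)$ bisecting this angle satisfies
\[
\sqrt2\,|\ip{\f u}{\f a}|\ge\|\f a\|,\qquad\sqrt2\,|\ip{\f u}{\f b}|\ge\|\f b\|.
\]
Project onto $\f u$ and apply Lemma~\ref{lem:coin}(a) with $\sigma^2=\f u^T\f\Sigma\f u\le\lambda$.
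\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $r=\|\f v_1\|/\sqrt\lambda$ and $m=\min(\|\f v_2\|,\|\f v_3\|)/\sqrt\lambda$.

\paragraph{Case 1 ($r\ge m/2$).}
Each vector in $S_1$ is, up to sign, the difference of a vector in $S_2$ and a vector in $S_3$. Thus $\max(\|\f v_2\|,\|\f v_3\|)\ge\|\f v_1\|/2$. Lemma~\ref{lem:product} for $\f v_2,\f v_3$ and Eq.~\eqref{eq:tau} give
\[
\tv{f-f'}\ge\tfrac1{72}\min(1,m)\min(1,r/2).
\]
If $r\le K$, then $m\le2K$ and the right side is $\Omega(rm)$, which proves the first bound of the theorem. If $r>K$, the right side is $\Omega(\min(1,m))$, as required.

\paragraph{Case 2 ($r<m/2$).}
Exchange the indices $0$ and $1$ in both mixtures if necessary so that $\f v_2=\f\mu_0'-\f\mu_0$, and project onto $\f u=\f v_2/\|\f v_2\|$. Since $\f\mu_1'-\f\mu_1=\f v_2+(\f\mu_1'-\f\mu_0')-(\f\mu_1-\f\mu_0)$, we have
\[
\ip{\f u}{\f\mu_1'-\f\mu_1}\ge\|\f v_2\|-2\|\f v_1\|\ge0.
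\]
So Lemma~\ref{lem:coin}(b) applies with $\sigma^2\le\lambda$, and $\tv{f-f'}\ge\frac14\tau(\|\f v_2\|/\sqrt\lambda)\ge\frac1{12}\min(1,m)$. \qed

\section{Conclusion and Open Questions}

Two signs extracted from one projected sample suffice to prove the lower bounds of~\cite{DMPR}, and they lead to a formula for the TV distance up to an absolute constant. We have not optimized the constants in Lemma~\ref{lem:product} or Theorem~\ref{thm:tight}. A Gaussian sample can be split into any number of independent copies, so one may ask for an equally explicit two-sided formula with $k$ components or unequal weights. Unequal covariances seem to need another idea, because the auxiliary noise must match the variance of the unknown component.

\appendix
\section{Deferred Proof from Section~\ref{sec:tight}}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Invertible affine maps preserve the TV distance, so assume $\f\Sigma=\f I$ and $\f\mu_0=\f0$. Write $\f a=\f\mu_0'$, $\f b=\f\mu_1'$, and
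\[
\varepsilon=\tv{f-f'},\qquad P=\tau(\|\f a\|)\,\tau(\|\f b\|),\qquad W=\tau(\|\f\mu_1-\f a-\f b\|).
\]
Then $D=2P+W/2$, and Lemma~\ref{lem:product} with $\lambda=1$ gives $P\le8\varepsilon$.

Let $\gamma_{\f v}$ and $\eta_{\f v}$ be the densities of $\N(\f v,\f I)$ and $\N(\f v,\f I/2)$. The difference $\gamma_{\f v}-\gamma_{\f w}$ changes sign on the perpendicular bisector of $\f v$ and $\f w$. Integrating on each side gives $\|\gamma_{\f v}-\gamma_{\f w}\|_{L^1}=2\tau(\|\f v-\f w\|)$. By scaling and concavity,
\[
\|\eta_{\f0}-\eta_{\f v}\|_{L^1}=2\tau(\sqrt2\,\|\f v\|)\le2\sqrt2\,\tau(\|\f v\|).
\]
Since $\eta_{\f v}*\eta_{\f w}=\gamma_{\f v+\f w}$, we have
\[
2(f-f')=(\gamma_{\f\mu_1}-\gamma_{\f a+\f b})+(\eta_{\f0}-\eta_{\f a})*(\eta_{\f0}-\eta_{\f b}).
\]
The left side has $L^1$ norm $4\varepsilon$, and the first term on the right has norm $2W$. The convolution has norm at most the product of the norms of its factors, hence at most $8P$. The triangle inequality now gives $|\varepsilon-W/2|\le2P$, and therefore
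\[
\varepsilon\le 2P+W/2\le\varepsilon+4P\le33\varepsilon.\qedhere
\]
\end{proof}

\end{document}
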